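# Positional String Extension Functions That Are Context-Free over Every Alphabet Fold the String Once

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much context-free structure is available to string extension functions that are *positional*, meaning that they commute with renamings of letters, as the factor and subsequence functions do. A positional function whose outputs have bounded length generates only context-free languages, over every alphabet, iff a finite automaton recognizes the positions it inspects after the string is folded once. The fold is at a rational ratio that may depend periodically on the length. All the languages generated, and their Boolean combinations, then have unambiguous linear grammars. The condition is decidable when the positions are given by Presburger formulas.

## 1 Introduction

A learner that generalizes from positive examples is committed in advance to a class of patterns, and one would like to read the power of that class off the learner's design. In string extension learning (Heinz, 2010) the design is a single function $f$, which sends each string to a finite set of features. The learner accepts the strings all of whose features it has seen. Heinz asks what makes the resulting class regular, context-free or context-sensitive.

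For arbitrary $f$ little structure can be expected, since $f$ may encode the characteristic function of any language. But Heinz's factor, subsequence and generalized subsequence functions share a further property: they choose positions without looking at the letters, and so make sense over every alphabet. Call such functions *positional*. They reach beyond the regular languages, since pairing each letter with its mirror image yields a learner for palindromes and for $a^nb^n$. Which other context-free patterns can be learned in this way, if the class is to remain context-free over every alphabet?

This paper shows that the mirror is essentially the only device. For features of bounded length, the class is context-free over every alphabet exactly when the chosen positions become regular after one fold of the string (Theorem 1). This is decidable from a Presburger description (Theorem 2). Even without the length bound, context-freeness over every alphabet forces every language of the class to be unambiguous and linear (Corollary 1). The regular and context-sensitive cases are routine (Proposition 1), so Heinz's question is fully answered for bounded positional functions.

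Folded regular languages are due to Amar and Putzolu (1964; 1965), and folding is a standard way to transfer learning algorithms to even linear languages (Takada, 1988; Koshiba et al., 1997). What is new here, to the best of my knowledge, is that folding is *necessary*. Heinz et al. (2012) characterize a lattice generalization of string extension classes in terms of learner behavior. In logic, sets of position tuples are called numerical predicates. Straubing (1994) studies the regular ones, and McKenzie et al. (2008) the context-free ones, whose definition is too weak for the present purpose (Example 3).

The closest rigidity results concern shuffles. Latteux (1979) shows that the shuffle of two nonregular languages over disjoint alphabets is never context-free, and Barloy et al. (2026) extend this to certain constrained interleavings. Constraints on a single string act in lockstep, and there nonregular examples survive (Bérard, 1987). On the algorithmic side, context-freeness is decidable for a bounded language given by one system of linear inequalities (Leroux et al., 2014). For general Presburger descriptions it is at least as hard as solvability of polynomial equations over $\mathbb Q$ (Cadilhac, 2026). Theorem 2 allows arbitrary Presburger formulas, and succeeds because it concerns a whole class.

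§2 fixes notation. §3 introduces positional functions and folds and states the main theorem, which §4 proves. §5 draws consequences, §6 shows that two hypotheses are needed, and §7 lists open questions.

## 2 Preliminaries

Alphabets are finite, and $[n]=\{1,\dots,n\}$. A *renaming* is any map $h:\Sigma\to\Gamma$, not necessarily injective, extended letterwise to strings.

A *string extension function* $f$ maps $\Sigma^*$ to finite subsets of some set $A$. A *grammar* is a finite set $G\subseteq A$, its language is $L_f(G)=\{w:f(w)\subseteq G\}$, and $\mathcal L_f$ is the class of these languages. The *blocks* of $f$ are the classes of strings with the same value. With $f^\diamond(w)=\{f(w)\}$, the class $\mathcal L_{f^\diamond}$ consists of the finite unions of blocks, and it contains $\mathcal L_f$ (Heinz, 2010, Theorem 1).

A *linear set* has the form $b+\mathbb N\pi_1+\dots+\mathbb N\pi_s\subseteq\mathbb N^d$, with *periods* $\pi_i\neq0$. A vector *touches* its nonzero coordinates. A family of nonnegative vectors is *stratified* if each touches one or two coordinates and no two *cross*, that is, touch $\{i,k\}$ and $\{j,l\}$ with $i<j<k<l$. Two results of Ginsburg and Spanier (1966a, Theorems 1.3 and 2.1) are used:

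- The finite unions of linear sets are exactly the Presburger-definable subsets of $\mathbb N^d$.
- For distinct letters $a_i$, the language $\{a_1^{g_1}\cdots a_d^{g_d}:g\in S\}$ is context-free iff $S$ is a finite union of linear sets, each with stratified periods.

The periods of each linear set may also be taken linearly independent. Indeed, given an integer relation $\sum_{I}c_i\pi_i=\sum_J c_j\pi_j$ with positive coefficients and disjoint index sets, every element has a representation using some $\pi_i$, $i\in I$, fewer than $c_i$ times. So the set is a finite union of linear sets using proper subsets of the periods.

Presburger arithmetic is decidable. Every Presburger subset of $\mathbb Z^d$ is effectively a Boolean combination of linear congruences and inequalities $\ell(x)\ge c$, with $\ell$ an integer linear form. "For sufficiently divisible $N$" means "for all positive multiples $N$ of some positive integer."

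## 3 Functions and Folds

Fix a finite set $C$ of *tags*, disjoint from all alphabets and fixed by all renamings.

**Definition 1** A *positional function* $f$ is a family of string extension functions $f_\Sigma:\Sigma^*\to\mathcal P_{fin}((\Sigma\cup C)^*)$, one for each alphabet, such that $f_\Gamma(h(w))=h(f_\Sigma(w))$ for every renaming $h:\Sigma\to\Gamma$. It is *bounded* if the strings it outputs have bounded length. It is *context-free* if, for every $\Sigma$, every language in $\mathcal L_{f_\Sigma}$ is context-free.

Subscripts are omitted from now on. Let $F_n=f(1\,2\cdots n)$. A string $w$ of length $n$ is a renaming of $1\,2\cdots n$, so $f(w)$ results from $F_n$ by replacing each $i$ with $w_i$. Conversely, any sequence of finite sets $F_n\subseteq([n]\cup C)^*$ defines a positional function.

**Example 1** Heinz's functions $fac_k$, $SP_k$ and $f_{\vec v}$ are bounded and positional. So are tuples of such functions, with tags separating the components, and so is $LRI_k$ when interior factors are chosen by position. The function $id$ is positional and unbounded.

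**Example 2** Let $f(w)=\{w_iw_{n+1-i}:1\le i\le (n+1)/2\}$, where $n=|w|$. The grammar $\{aa,bb\}$ generates the binary palindromes, and $\{ab\}$ generates $a^nb^n$.

Call an integer vector $(i_1,\dots,i_k,n)$ *proper* if $n\ge0$ and $1\le i_1<\dots<i_k\le n$. If a string in $F_n$ mentions exactly the positions $i_1<\dots<i_k$, its *shape* $\tau$ is obtained by replacing each $i_s$ with $s$, and the string is written $\tau(i_1,\dots,i_k)$. A bounded function has finitely many shapes.

**Definition 2** The relation $R_\tau$ consists of the proper vectors $(i_1,\dots,i_k,n)$ with $\tau(i_1,\dots,i_k)\in F_n$. The *marker language* of a set $R$ of proper vectors contains, for each $(i_1,\dots,i_k,n)\in R$, the binary string of length $n$ with 1s exactly at $i_1,\dots,i_k$. The marker languages of $f$ are those of its relations $R_\tau$.

**Definition 3** Let $\theta=a/(a+b)$, with $a,b$ coprime positive integers. Write $w=u_1\cdots u_s\,c\,v_s\cdots v_1$ with $|u_i|=a$, $|v_i|=b$ and $|c|<a+b$. Then
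$$\mathrm{fold}_\theta(w)=(u_1,v_1)\cdots(u_s,v_s)\langle c\rangle,$$
a string of *columns* followed by a *center*. A *folding* is a periodic function $\Theta:\mathbb N\to\mathbb Q\cap(0,1)$, and $\mathrm{fold}_\Theta(w)=\mathrm{fold}_{\Theta(|w|)}(w)$. A language $L$ is *$\Theta$-regular* if $\mathrm{fold}_\Theta(L)$ is regular.

For constant $\Theta$ the next lemma is essentially due to Amar and Putzolu (1965).

**Lemma 1** *For each folding $\Theta$, the $\Theta$-regular languages include the regular languages and are closed under Boolean operations, renamings and inverse renamings. Each has an unambiguous linear grammar.*

**Proof:** The map $\mathrm{fold}_\Theta$ is injective, has regular range and commutes with renamings. This gives the closure properties. An automaton for $L$ is simulated on folded strings by storing the state reached on $u_1\cdots u_i$ and the state transformation induced by $v_i\cdots v_1$. Finally, take a deterministic automaton for $\mathrm{fold}_\Theta(L)$. Use a rule $X\to uYv$ for each transition from $X$ to $Y$ on $(u,v)$, and $X\to c$ whenever $\langle c\rangle$ leads from $X$ to acceptance. □

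**Proposition 1** *Let $\mathcal C$ contain the regular languages and be closed under Boolean operations, renamings and inverse renamings. For a bounded positional $f$, the following are equivalent: (i) $\mathcal L_f\subseteq\mathcal C$ over every alphabet; (ii) the marker languages of $f$ are in $\mathcal C$; (iii) $\mathcal L_{f^\diamond}\subseteq\mathcal C$ over every alphabet.*

**Proof:** Assume (i), and let $\tau$ be a shape with $k$ positions. Over $\{0,\dots,k\}$, let $G$ contain every possible feature except $\tau$. Intersect the complement of $L_f(G)$ with $0^*10^*2\cdots k0^*$ and rename all nonzero letters to 1. The result is the marker language of $R_\tau$.

Assume (ii), and fix a feature $g$. For each $\tau$, consider the strings over $\Sigma\times\{0,1\}$ whose second track is in the marker language of $R_\tau$ and whose marked letters, substituted into $\tau$, give $g$. They form a language in $\mathcal C$. The union of the projections to $\Sigma$ is $\{w:g\in f(w)\}$, and each block is a finite Boolean combination of such sets. This gives (iii), which implies (i). □

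The proposition applies to the regular languages, the $\Theta$-regular languages, and the context-sensitive languages (Immerman, 1988; Szelepcsényi, 1988). Its conclusion fails for the context-free languages.

**Example 3** Let $f(w)=\{w_iw_{i+n/2}:1\le i\le n/2\}$ for even $n=|w|$, and $f(w)=\emptyset$ otherwise. The marker language $\{0^x10^{x+y}10^y\}$ is deterministic context-free. Yet the even-length strings of $L_f(\{aa,bb\})$ form the copy language.

**Theorem 1** *For a bounded positional function $f$, the following are equivalent.*

1. *Over every alphabet, every language in $\mathcal L_f$ is context-free.*
2. *There is a folding $\Theta$ for which all marker languages of $f$ are $\Theta$-regular.*
3. *There is a folding $\Theta$ for which, over every alphabet, every language in $\mathcal L_{f^\diamond}$ is $\Theta$-regular.*

Lemma 1 and Proposition 1 give (2)⇒(3)⇒(1).

## 4 Context-Freeness Forces a Fold

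This section proves (1)⇒(2), so assume that $f$ is bounded and context-free. The main difficulty is that grammars only forbid. Pumping keeps a forbidden tuple out of $R_\tau$, but nothing directly keeps a tuple inside $R_\tau$. Lemma 5 overcomes this by surrounding a tuple with forbidden neighbors at several scales.

### 4.1 Configurations

A *configuration* is a proper vector $(p_1,\dots,p_m,n)$, whose entries $p_i$ are its *marks*. Its *gap vector* $(g_0,\dots,g_m)$ counts the unmarked positions before, between and after the marks. A *selection* consists of a shape $\tau$ with $k$ positions and indices $j_1<\dots<j_k$ in $[m]$. The configuration *realizes* it if $(p_{j_1},\dots,p_{j_k},n)\in R_\tau$.

**Lemma 2** *For each $m$ and each set $E$ of selections, the gap vectors of the configurations realizing no member of $E$ form a finite union $A_E$ of linear sets with stratified, linearly independent periods. In particular, each $R_\tau$ is Presburger.*

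**Proof:** Encode a configuration as $w=0^{g_0}1\,0^{g_1}2\cdots m\,0^{g_m}$. Each nonzero letter occurs once, so a selection is realized iff $\tau(j_1,\dots,j_k)\in f(w)$. Let $G$ omit exactly the features corresponding to $E$. Then $L_f(G)\cap0^*10^*\cdots m0^*$ is context-free, and so is its image $\{a_0^{g_0}\cdots a_m^{g_m}:g\in A_E\}$ under a finite-state transduction. Apply §2. For the last claim take $m=k$ and a single selection. □

### 4.2 Germs

For a Presburger set $Q\subseteq\mathbb Z^d$ and $z\in\mathbb Q^d$, define the *germ*
$$Q^z=\{x\in\mathbb Z^d:x+Nz\in Q\text{ for sufficiently divisible }N\}.$$
Let $V(Q)$ be the rational span of the group of integer vectors $v$ with $Q+v=Q$. Studying Presburger sets through local periods is in the spirit of Muchnik (2003).

**Lemma 3** *Let $Q$ be Presburger and $z,v\in\mathbb Q^d$.*

- *(a) $Q$ has finitely many germs, all Presburger.*
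- *(b) $(Q^z)^v=Q^{z+\varepsilon v}$ for all small rational $\varepsilon>0$.*
- *(c) $V(Q^z)$ contains $z$ and $V(Q)$. Moreover, $v\in V(Q)$ iff $Q^v=Q$.*
- *(d) There is a finite "test set" $X$, depending only on $Q$, such that $v\in V(Q)$ iff $Q^v\cap X=Q\cap X$.*

**Proof:** In a quantifier-free formula for $Q$, replace each inequality $\ell(x)\ge c$ by *true* if $\ell(z)>0$ and by *false* if $\ell(z)<0$. The result defines $Q^z$. This gives (a), (b) and $z\in V(Q^z)$. A translation preserving $Q$ preserves its germs. If $v\in V(Q)$, then $Q^v=Q$ by definition, and conversely $v\in V(Q^v)$. For (d), choose a point of $Q^v\mathbin\triangle Q$ for each of the finitely many germs different from $Q$. □

Fix quantifier-free formulas for the $R_\tau$, and let $M$ be a common multiple of their moduli. A *flat* of $R_\tau$ is a subspace defined by the vanishing of some of the forms $\ell$ in its formula. Choose $P>0$ so that every flat on which the last coordinate is not identically zero contains a vector with entries in $M\mathbb Z$ and last coordinate $P$.

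Fix $0\le r<P$. For the rest of §4, **$R$ ranges over the relations $R_\tau\cap\{n\equiv r\bmod P\}$**. It suffices to find one $\theta$ making all their marker languages $\theta$-regular, for this $\theta$ can serve as $\Theta(n)$ when $n\equiv r$.

A *direction* is a rational vector $z=(z_1,\dots,z_k,1)$ with $0\le z_1\le\dots\le z_k\le1$. Among vectors with last coordinate 1, only directions have $R^z\ne\emptyset$.

The formula for $R^z$ shows that $V(R^z)$ contains the smallest flat through $z$. By the choice of $P$, some vector with last coordinate $P$ preserves $R^z$, and hence all germs of $R^z$. So a test set for $R^z$ can be chosen with all last coordinates equal to $r$.

Call a direction $z$ *rigid* for $R$ if $V(R^z)=\mathbb Qz$.

**Lemma 4** *If $z$ is a direction and $R^z\neq\emptyset$, then $V(R^z)$ is spanned by directions rigid for $R$.*

**Proof:** Use induction on $\dim V(R^z)$. In dimension one, $z$ is rigid. Otherwise the space is spanned by $z$ and its nonzero members $v$ with last coordinate 0. For such a $v$, let
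$$I=\{s\in\mathbb Q:R^{z+sv}=R^z\}.$$
Germs depend only on the signs of finitely many forms, so $I$ is a finite union of intervals with rational endpoints. It is bounded because $R^z\ne\emptyset$, and it is open by Lemma 3(b,c).

Let $z_+=z+(\sup I)v$ and $z_-=z+(\inf I)v$. These are distinct directions. We have $R^z=(R^{z_+})^{-v}$ and $R^z\neq R^{z_+}$. Hence $R^{z_+}$ is nonempty, and $V(R^{z_+})$ is a subspace of $V(R^z)$ that omits $v$. By induction, $z_+$ is a combination of rigid directions in $V(R^z)$. The same holds for $z_-$, and therefore for $z$ and $v$. □

### 4.3 Pumping preserves the germs

A *grid* is a set of rationals $0=t_0<\dots<t_q=1$. Its *cells* are the intervals $[t_{i-1},t_i]$, and $\lambda\in\mathbb Q^q$ is the vector of their lengths. For $u\in\mathbb Q^q$, put $\hat u(t_i)=u_1+\dots+u_i$.

A *grid direction* is a direction with all coordinates in the grid. Functions on the grid are applied to it coordinatewise, including the last coordinate. Call $u$ *free* if $\hat u(z)\in V(R^z)$ for every $R$ and every grid direction $z$ of matching dimension. The free vectors form a subspace, which contains $\lambda$ because $\hat\lambda(z)=z$.

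**Lemma 5** *For every grid, $\lambda$ is the sum of a finite stratified family of free vectors.*

**Proof:** *Step 1: the configurations.* A *profile* is a rational-valued function on the grid that vanishes at 0 and 1. Two profiles $\sigma,\sigma'$ are *alike* if they induce the same weak order on the grid and $(R^z)^{\sigma(z)}=(R^z)^{\sigma'(z)}$ for all $R$ and all grid directions $z$. There are finitely many classes, and each is closed under positive scaling.

For a set $\rho$ of cells, let $\lambda_\rho$ agree with $\lambda$ on $\rho$ and vanish elsewhere, and put $\kappa_\rho=\lambda_\rho-\hat\lambda_\rho(1)\lambda$. Choose a finite set $\Delta$ of integer profiles that contains 0, meets every class, and contains a positive multiple of every $\hat\kappa_\rho$.

For every $R$ and grid direction $z$, fix a test set for $R^z$ with last coordinates $r$. Let $B>r$ bound the absolute values of all their coordinates, and let $D$ be a common denominator of the grid. For a large factorial $T$, put $N=DT^{q+1}$ and $n=N+r$. Mark those of the positions
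$$Nt_i+\sigma(t_i)T^j+e\qquad(0\le i\le q,\ \ \sigma\in\Delta,\ \ 1\le j\le q,\ \ |e|\le B)$$
that lie in $[n]$. Identify equal polynomials in $T$. For large $T$, the number and order of the marks are then fixed, and every gap is a polynomial in $T$.

The marks with a given $i$ form *cluster* $i$, whose *anchor* is $Nt_i$. Every anchor is a mark except position 0. The gap between clusters $i-1$ and $i$ is *large*, with leading term $D\lambda_iT^{q+1}$. Every other gap is *small*, has degree at most $q$, and belongs to a cluster. The two outermost gaps are zero and are assigned to clusters $0$ and $q$.

*Step 2: the periods.* By Lemma 2 and the pigeonhole principle, for infinitely many factorials $T$ the set $E$ of unrealized selections is the same and the gap vector lies in the same linear set $\Lambda$ of $A_E$. Consider only these $T$.

The periods of $\Lambda$ are linearly independent, so the multiplicity of each period $\pi$ in the gap vector is a polynomial in $T$. Call its degree $\deg\pi$, taking degree 0 for constants. If $\deg\pi\ge1$, its leading coefficient $\mu_\pi$ is positive. Leading terms cannot cancel, so:

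> (∗) A gap of degree at most $j$ is touched only by periods of degree at most $j$. If $j\ge1$, its coefficient of $T^j$ is its entry in $\sum_{\deg\pi=j}\mu_\pi\pi$.

In particular, the *top* periods, those of degree $q+1$, touch only large gaps.

For a vector $y$ indexed by gaps, let $\bar y\in\mathbb Q^q$ list its sums between consecutive anchors. Adding $y$ to the gap vector moves anchor $i$ by $\bar y_1+\dots+\bar y_i$. The vectors $\bar\pi$ for top $\pi$ form a stratified family, and
$$D\lambda=\sum_{\pi\text{ top}}\mu_\pi\bar\pi.\tag{1}$$
It remains to show that they are free.

Let $H_j$ be the span of the $\bar\pi$ with $\deg\pi\ge j$. Since
$$0\ne H_{q+1}\subseteq H_q\subseteq\dots\subseteq H_1\subseteq\mathbb Q^q,$$
we can fix $j\in[q]$ with $H_j=H_{j+1}$. Two clusters are *linked* if some period of degree $j$ touches a small gap in each.

*Step 3: a criterion.* Suppose that $u\in H_{q+1}$, that $\hat u$ is a profile alike to some $\sigma\in\Delta$, and that $\hat u(t_i)=c_i\sigma(t_i)$ for positive rationals $c_i$ that agree on linked clusters. We show that $u$ is free.

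Fix $R$ and a grid direction $z$, and put $Q=R^z$ and $v=\hat u(z)$. By Lemma 3(d), it suffices to prove $x\in Q\iff x\in Q^v$ for each test point $x$.

Whether $x+Nz$ is proper for large $N$ is unaffected by adding a multiple of $v$ or $\sigma(z)$ to $x$. This is because these vectors agree on coordinates where $z$ agrees, and vanish where $z$ is 0 or 1. In the improper case $x$ lies in neither $Q$ nor $Q^v$. In the proper case, for large $T$, each of
$$x+Nz\qquad\text{and}\qquad x+Nz+T^j\sigma(z)$$
consists of increasing marks followed by $n$. With the shape of $R$, each determines a selection. Evaluating the formula for $R$ shows that the first is realized iff $x\in Q$, and the second iff $x\in Q^{\sigma(z)}=Q^v$.

Suppose $x\notin Q$, so the first selection is in $E$. For sufficiently divisible $N'$, there is an integer combination $y$ of top periods with $\bar y=N'u$. For all large $T$, adding $y$ keeps the gap vector in $\Lambda$ and translates cluster $i$ by $N'\hat u(t_i)$. Thus $x+N'v+Nz\notin R$ for all large $T$, and so $x+N'v\notin Q$. Hence $x\notin Q^v$.

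Now suppose $x\in Q$ but $x\notin Q^v$, so the second selection is in $E$. We pump its marks onto $x+Nz$, in a many-scale version of the factorial argument familiar from Ogden (1968). For a period $\pi$ of degree $j$, let $c(\pi)=c_i$ if $\pi$ touches a small gap of cluster $i$, and $c(\pi)=1$ if it touches no small gap. This is well defined by the assumption on links. Put
$$y'=\sum_{\deg\pi=j}(c(\pi)-1)\,\mu_\pi\pi.$$
Since $\bar y'+u\in H_j=H_{j+1}$, some rational combination $y''$ of periods of degree greater than $j$ satisfies $\bar y'+\bar y''=-u$.

Add $T^j(y'+y'')$ to the gap vector. For a large factorial $T$, the new multiplicities are integers. They are nonnegative because each altered multiplicity still has a positive leading term. So the new gap vector is in $\Lambda$.

Anchor $i$ has moved by $-T^j\hat u(t_i)$. The length $n$ is unchanged, since $\hat u(1)=0$ and the gaps after the last anchor are constant, hence unaltered by (∗).

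The gaps between anchor $i$ and the mark $Nt_i+\sigma(t_i)T^j+e$ are small gaps of cluster $i$ of degree at most $j$. By (∗), $y''$ does not touch them, and adding $T^jy'$ multiplies the $T^j$ term of each by $c_i$. This mark is therefore now at
$$Nt_i-T^j\hat u(t_i)+c_i\sigma(t_i)T^j+e\;=\;Nt_i+e.$$
The second selection now gives the tuple $x+Nz\in R$, contradicting $\Lambda\subseteq A_E$. So $u$ is free.

*Step 4: applying the criterion.* Join two cells if some top $\bar\pi$ touches both, and let $\rho$ be a connected component. By (1), both $\lambda_\rho$ and $\kappa_\rho$ lie in $H_{q+1}$. Step 3, with all $c_i$ equal, shows that $\kappa_\rho$ is free. Hence $\lambda_\rho$ is free.

Let $\pi$ be a top period with $\bar\pi$ supported in $\rho$. Subtract a multiple of $\lambda_\rho$ from $\bar\pi$ to get a vector $u\in H_{q+1}$ supported in $\rho$ with $\hat u(1)=0$. Choose $\sigma\in\Delta$ alike to $\hat u$. The two profiles have the same signs. Put $c_i=\hat u(t_i)/\sigma(t_i)$, or $c_i=1$ where both vanish.

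Suppose clusters $i<i'$ are linked. No top period crosses the linking period, so the cells of $\rho$ lie all inside or all outside $[t_i,t_{i'}]$. In either case $\hat u(t_i)=\hat u(t_{i'})$. Then $\sigma(t_i)=\sigma(t_{i'})$, and so $c_i=c_{i'}$. By Step 3, $u$ is free, and therefore so is $\bar\pi$. □

### 4.4 Finding the fold

If some direction rigid for some $R$ has a coordinate strictly between 0 and 1, let $\theta$ be that coordinate. Otherwise let $\theta=1/2$. For $0<\xi<1$, define
$$\psi_\xi(t)=\begin{cases}0&\text{if }t<\theta\xi,\\ 1&\text{if }t>1-(1-\theta)\xi,\\ \theta&\text{otherwise.}\end{cases}$$
Up to scale, this is how positions move when a column is inserted at relative depth $\xi$ of the folded string.

**Lemma 6** *For every $R$ and every direction $z$, we have $\psi_\xi(z)\in V(R^z)$ for all but finitely many $\xi$.*

**Proof:** We may assume $R^z\neq\emptyset$. Suppose first that all rigid directions have the form $(0,\dots,0,1,\dots,1)$. These $k+1$ vectors form a basis, and by Lemma 4 some of them span $V(R^z)$. In the expansion of $z\in V(R^z)$, the vector whose first 1 is in place $s$ has coefficient $z_s-z_{s-1}$, where $z_0=0$ and $z_{k+1}=1$. So that vector lies in $V(R^z)$ whenever $z_{s-1}<z_s$. If neither jump of $\psi_\xi$ is at a coordinate of $z$, then $\psi_\xi(z)$ is a combination of such vectors.

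Otherwise, $\theta$ is a coordinate of a rigid direction $z^*$. Apply Lemma 5 to a grid containing the coordinates of $z$ and $z^*$, obtaining $\lambda=u^1+\dots+u^\nu$. Rigidity gives $\hat u^l(z^*)\in\mathbb Qz^*$, so $\hat u^l(\theta)=\theta\,\hat u^l(1)$. Thus each $u^l$ touches one cell on each side of $\theta$, with weights in the ratio $\theta:(1-\theta)$.

Since no two cross, we can order them so that their left cells move weakly rightward and their right cells weakly leftward. Put $\xi_l=\hat u^1(1)+\dots+\hat u^l(1)$, so that $\xi_0=0$ and $\xi_\nu=1$. Because the vectors sum to $\lambda$, the two cells of $u^l$ contain, respectively,
$$[\theta\xi_{l-1},\ \theta\xi_l]\qquad\text{and}\qquad[1-(1-\theta)\xi_l,\ 1-(1-\theta)\xi_{l-1}].$$
So for $\xi_{l-1}<\xi<\xi_l$ we have $\hat u^l=\hat u^l(1)\psi_\xi$ on the grid. The claim follows because $u^l$ is free. □

**Lemma 7** *The marker language of every $R$ is $\theta$-regular.*

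**Proof:** Write $\theta=a/(a+b)$ in lowest terms, and let $\beta=(0^a,0^b)$. The fold of a binary string with $k$ 1s has the form
$$\beta^{y_1}\gamma_1\,\beta^{y_2}\gamma_2\cdots\beta^{y_\nu}\gamma_\nu,$$
where $\gamma_1,\dots,\gamma_{\nu-1}$ are columns containing a 1 and $\gamma_\nu$ is the center. There are finitely many sequences $\gamma_1,\dots,\gamma_\nu$. Fix one.

The corresponding proper vector is $x(y)=x(0)+\sum_jy_j\delta_j$. Here $\delta_j$ has entry 0 for marks in the left parts of $\gamma_1,\dots,\gamma_{j-1}$, entry $a$ for marks in $\gamma_j,\dots,\gamma_\nu$, and entry $a+b$ for the other marks and for $n$. Let
$$Y=\{y\in\mathbb N^\nu:x(y)\in R\}.$$
It suffices to show that membership in $Y$ is periodic in each coordinate beyond a uniform threshold.

Let $0\ne y'\in\mathbb N^\nu$, and scale $\sum_jy'_j\delta_j$ to a direction $z$. Put $\zeta_l=(y'_1+\dots+y'_l)/(y'_1+\dots+y'_\nu)$. A mark in $\gamma_l$ has coordinate $\theta\zeta_l$ or $1-(1-\theta)\zeta_l$ in $z$, according to its side, and a mark in the center has coordinate $\theta$. So $\delta_j=(a+b)\psi_\xi(z)$ whenever $\zeta_{j-1}<\xi<\zeta_j$. By Lemma 6,
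$$y'_j>0\ \Longrightarrow\ \delta_j\in V(R^z).\tag{2}$$
As there are finitely many germs, one integer $d\ge1$ satisfies $R^z+d\delta_j=R^z$ in every instance of (2).

Let $e_j$ be the $j$th unit vector. Call $y$ *$j$-bad* if $y_j\ge\max_iy_i-d$ and exactly one of $y$ and $y+de_j$ is in $Y$. The $j$-bad vectors form a Presburger set. If it were infinite, it would contain a ray $y+\mathbb Ny'$ with $y'_j=\max_iy'_i>0$. For the associated $z$, exactly one of $x(y)$ and $x(y)+d\delta_j$ would lie in $R^z$, contrary to the choice of $d$. So there is a threshold $B$ such that, for all $j$, no $y$ with $y_j\ge B$ is $j$-bad.

We claim that $y\in Y\iff y+de_j\in Y$ whenever $y_j\ge B$, by induction on $\sum_iy_i$. This is immediate if $y_j\ge\max_iy_i-d$. Otherwise choose $i$ with $y_i$ maximal and put $y^-=y-de_i$. In both $y^-$ and $y^-+de_j$, coordinate $i$ is at least $B$ and within $d$ of the maximum. Neither vector is $i$-bad, so
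$$y\in Y\iff y^-\in Y\iff y^-+de_j\in Y\iff y+de_j\in Y,$$
where the middle step is the induction hypothesis. □

This completes the proof of Theorem 1.

## 5 Consequences

### 5.1 Unbounded functions

**Corollary 1** *Let $f$ be a positional function, bounded or not, that is context-free over every alphabet. Then each language in $\mathcal L_{f^\diamond}$, and so each language in $\mathcal L_f$, is $\Theta$-regular for some folding $\Theta$. It and its complement have unambiguous linear grammars.*

**Proof:** Let $J_l$ be the set of $n$ for which all strings in $F_n$ have length at most $l$. It is the set of lengths of a unary language in $\mathcal L_f$, so it is eventually periodic. Let $f_l$ agree with $f$ on lengths in $J_l$ and return $\emptyset$ elsewhere. Each language of $f_l$ is the union of a language of $f$ and the regular set $\{w:|w|\notin J_l\}$, so Theorem 1 applies to $f_l$. A finite union of blocks of $f$ is, for large $l$, a finite union of blocks of $f_l$ restricted to lengths in $J_l$. Apply Lemma 1. □

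Heinz (2010) conjectures that syntactic patterns generally resist string extension learning. Corollary 1 gives one precise version of this. No context-free positional function generates $\{a^nb^nc^md^m\}$, or even $\{a^nb^nc^m\}$. For large $n=m$, the folded string begins with a long run of identical columns, and pumping that run adds $a$s but no $b$s. So if a positional function generates either language, it also generates a non-context-free language over some alphabet.

### 5.2 Decidability

By Lemma 2, only Presburger relations can give a bounded context-free function.

**Theorem 2** *Given Presburger formulas for the relations $R_\tau$ of a bounded positional function, it is decidable whether the function is context-free over every alphabet.*

**Proof:** Compute the flats and the number $P$ of §4.2. If $z$ is rigid, the smallest flat through $z$ lies in $V(R^z)=\mathbb Qz$, so it is one-dimensional. The ratio chosen in §4.4 therefore belongs to a computable finite list: $1/2$, and the coordinates in $(0,1)$ of directions spanning one-dimensional flats. By Theorem 1 and its proof, $f$ is context-free iff, for each $r<P$, some $\theta$ on this list makes the marker languages of all $R_\tau\cap\{n\equiv r\bmod P\}$ $\theta$-regular.

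To test a given $\theta$, compute the Presburger sets $Y$ of Lemma 7. Regularity holds iff, for each $Y$ and $j$, fixing the value of $y_j$ yields only finitely many different sections of $Y$ (compare Ginsburg and Spanier, 1966b). This is necessary because, in a finite automaton, the transformation induced by $\beta^{y_j}$ determines the section. It is sufficient because $Y$ is then a finite union of products of Presburger subsets of $\mathbb N$, which are eventually periodic. Finally, the condition is a Presburger sentence: there is a bound such that every section equals one taken at a value below that bound. □

## 6 Other examples

The first example shows that no fixed alphabet size suffices in Theorem 1.

**Example 4** Let $k\ge2$, and let $S$ be any set of proper vectors with $k$ positions. Let $F_n$ contain all strings in $[n]^k$ except those $i_1\cdots i_k$ with $(i_1,\dots,i_k,n)\in S$. Over fewer than $k$ letters, every string of length $k$ repeats a letter, so if its letters occur in $w$ it is read at a tuple that repeats a position. Hence $f(w)$ depends only on the set of letters in $w$, and all the languages are regular. Yet the marker language of the shape $1\,2\cdots k$ can be undecidable.

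The languages of a bounded positional function are closed under intersection and inverse renaming. The second example shows that these closure properties alone do not force a fold. It adapts the Goldstine language, which Bérard (1987) applied to shuffles (see Barloy et al., 2026).

**Example 5** Let $\omega=s_0s_1s_2\cdots$, with *segments* $s_j=0^j1$. Let $f(w)$ be the set of maps $h:\Sigma\to\{0,1\}$ for which $h(w)$ is a prefix of $\omega$. A language in $\mathcal L_f$ requires each of some $m$ specified *tracks* $h(w)$ to deviate from $\omega$. These languages are closed under intersection and inverse renaming. The prefixes of $\omega$ form a finite union of blocks that is not context-free, by Parikh's theorem. Nevertheless, every language in $\mathcal L_f$ is context-free.

To see this, call a factor $x_c\cdots x_1y_1\cdots y_c$ of $w$ with $|y_i|=|x_i|+2i-1$ a *window of radius $c$*. Its second half may be cut off by the end of $w$. The window *refutes* a track if that track has a 1 just before the window, reads a string of $0^*1$ on each $x_i$, and disagrees with $0^{|y_i|-1}1$ at an existing position of some $y_i$. No prefix of $\omega$ can be refuted.

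A pushdown automaton can guess disjoint windows of radius at most $m2^m$. In each it pushes the $x_i$, pops while reading the $y_i$, and records which tracks are refuted. Let it accept if every specified track is refuted or deviates within the first $m2^{m+1}$ segments.

Suppose all $m$ tracks deviate. Give a track that first deviates in segment $j$ the interval $[j-c,j+c)$ with $c=1$. While two intervals overlap, with centers $j\le j'$ and radii $c,c'$, replace them by the interval with center $j$ and radius $2(c+c')$. The final intervals are disjoint and have radius at most $m2^m$, and every first deviation lies in the right half of one of them. If $j>c$, the corresponding segments form a window refuting those tracks. If $j\le c$, the deviations are within the first $2c$ segments. So the automaton accepts.

## 7 Conclusion and open questions

Bounded positional functions can now be placed in the Chomsky hierarchy by their marker languages. Over every alphabet, the class is regular or context-sensitive exactly when the marker languages are. It is context-free exactly when they are all regular under one folding. Within this setting, the long-used reduction from linear to regular languages by folding accounts for every context-free class.

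Two questions remain open. First, Example 5 depends on the lack of closure under complement. Suppose a family of context-free languages is closed under Boolean operations and inverse renamings. Must each member be $\Theta$-regular for some $\Theta$?

Second, the copying function of Example 3 is relevant to reduplication and lies outside Theorem 1. Which positional functions generate only multiple context-free languages, and does a bounded number of cuts and folds account for them?
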